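\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,booktabs,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}{\mathtt{Input}}
\newcommand{\local}{\mathtt{Local}}
\newcommand{\msg}{\mathtt{Msg}}
\newcommand{\tran}{\mathsf{Transformer}}

\title{Transformers, parallel computation, and polynomial codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sanford, Hsu, and Telgarsky that $R+1$ self-attention layers can simulate $R$ rounds of \emph{Massively Parallel Computation}. The proof rests on the fact that two low-degree polynomials agree at few points. For machines with $O(N^\delta)$ words of memory, it also lowers the embedding dimension from $O(N^{4\delta}\log N)$ to $O(N^{2\delta})$, and the number of heads from $O(\log\log N)$ to two. We include a short proof of the converse simulation.
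\end{abstract}

\section{Introduction}

A transformer \citep{vsp17} alternates between computing at each position and exchanging information among positions. A protocol for Massively Parallel Computation (MPC) \citep{ksv10} does the same with machines. \citet{sht24} turned this resemblance into a theorem: a transformer can run any MPC protocol with sublinear local memory, using one layer per round. Parallel algorithms, for example for graph connectivity, thereby become transformers of logarithmic depth.

The difficulty lies in communication. A machine sends many messages and receives many. In an attention head, a position has one key with which to name all its recipients, and it receives one average of what was sent to it. These vectors must be short, and their entries have only $O(\log N)$ bits.

In this work, we use one explicit family of sets both to name the recipients and to undo the average. We also avoid encoding individual messages. Each machine sends its \emph{entire memory} to its recipients, who work out for themselves which messages it would have sent them.

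\subsection{Our results}

\begin{enumerate}
\item We prove the main theorem of \citet[Theorem~3.1]{sht24} in the same model, with the same depth and logarithmic precision, and with smaller embedding dimension and fewer heads (Theorem~\ref{thm:main}).
\item We prove their converse \citep[Theorem~3.4]{sht24} with its original parameters (Theorem~\ref{thm:converse}). Here we keep their plan and shorten the analysis.
\end{enumerate}

The first proof consists of one lemma about polynomials and one layer construction, applied $R+1$ times. It uses two outside facts. Distinct polynomials of degree less than $k$ over a field agree at fewer than $k$ points, and there is a prime in $(n,2n]$ for every integer $n\ge1$ (Bertrand's postulate). The table shows what becomes of each component of the original argument.

\begin{center}
\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.42\textwidth}p{0.31\textwidth}@{}}
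\toprule
Task & \citet{sht24} & This paper\\
\midrule
Name the recipients & Sparse propagation, from restricted isometry embeddings (Proposition~B.1) & Graphs of polynomials\\
Undo the average & A random hashing matrix and packets with validity flags (Fact~B.2, Lemma~3.2) & Interpolation on the same graphs\\
Handle message lengths & $O(\log\log N)$ size classes (Lemma~B.7) & Not needed\\
Move input and output & Two further constructions (Lemmas~B.4, B.6) & The layer used for every round\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}

We take from \citet{sht24} the outline of the simulation. Positions play the machines, embeddings do the local computation, and a recipient averages its senders' values and reads the coordinates in which they do not collide. Their keys come from the sparse averaging construction of \citet{sht23}. With local memory $s$, their values must separate up to $s^2$ messages, which leads to dimension about $s^4$. Ours need only separate $s+1$ machines.

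The later simulations known to us build on that encoding. \citet{sfh24} split each round into a constant number of restricted rounds and adapt the original routing lemmas, obtaining embedding dimension $O(N^{\delta+\epsilon})$ at depth $O(R)$. \citet{lys25} obtain a similar result for exact-match attention. They use one head per outgoing message, hence polynomially many heads, and retain the original packet encoding. These bounds are incomparable with ours, being narrower but deeper by a constant factor.

The coding ideas are classical. \citet{ks64} showed that the graphs of low-degree polynomials form a \emph{cover-free family}, in which no set lies in the union of a few others. \citet{cf94} used these graphs to schedule radio transmissions. Our keys are filters in the sense of \citet{bloom70}, with no false positives, and memories are encoded by the code of \citet{rs60}. The closest precedent we know for our values is the ``combined code'' of \citet{davies23}. To simulate message passing in beeping networks, he writes an error-correcting codeword into the support of a superimposed codeword. We use a deterministic, algebraic version of that idea. Our contribution is to show that such a code supplies the queries, keys, and values of the whole simulation.

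\section{Preliminaries}

We use the models of \citet{sht24}. Throughout, $N\ge2$, $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the maximum norm, in which all distances are measured. We write $\one_C$ for the indicator vector of $C$ and $\one$ for the all-ones vector.

\subsection{Transformers}

\begin{definition}[Self-attention head]
A \emph{head} is given by arbitrary query, key, and value maps $Q_i,K_i,V_i\colon\R^m\to\R^m$ for $i\in[N]$. On $X\in\R^{N\times m}$, its output at position $i$ is
\[
\operatorname{att}(X)_i=\frac{\sum_{j}e^{\alpha_{ij}}V_j(X_j)}{\sum_{j}e^{\alpha_{ij}}},
\qquad\text{with \emph{scores}}\quad \alpha_{ij}=\langle Q_i(X_i),K_j(X_j)\rangle .
\]
A \emph{masked} head replaces a fixed set of scores by $-\infty$, leaving at least one finite score for each $i$.
\end{definition}

\begin{definition}[Transformer]
A transformer $T\in\tran^N_{m,L,H}$ pads each of its $N$ scalar inputs with zeros to form $X^0\in\R^{N\times m}$ and computes
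\[
X^{\ell}=X^{\ell-1}+\sum_{h=1}^H\operatorname{att}_{\ell,h}(X^{\ell-1}),\qquad \ell\in[L].
\]
Its $i$th output is $\psi_i(X^L_i)$, where $\psi_i\colon\R^m\to\R$ is arbitrary.
\end{definition}

\paragraph{Modeling assumptions.}
Numbers have $\Theta(\log N)$ bits. That is, the entries of all embeddings are multiples of $1/U$ of magnitude at most $U$, for an integer $U=N^{\Theta(1)}$ whose exponent may depend on the constants of the problem. A head is evaluated by a \emph{valid implementation}, one whose output is within $O(1/U)$ of the exact output \citep[Appendix~A.1]{sht24}.

\subsection{The MPC model}

A \emph{word} is an integer in $\{0,\dots,2^p-1\}$, where $p=\Theta(\log N)$. A \emph{message} is a nonempty string of words.

\begin{definition}[MPC protocol]
A deterministic $R$-round \emph{$(\gamma,\delta)$-MPC protocol} on $N$ input words has $q=\Theta(N^{1+\gamma-\delta})$ machines with local memory $s=O(N^\delta)$. Machine $i$ starts with the memory
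\[
M^1_i=\{(\inp_j,j): j\in[N],\ \lceil j/s\rceil=i\}.
\]
In round $r\in[R]$, machine $j$ applies an arbitrary function $\local_{r,j}$ to its memory to obtain a set of pairs (message, destination). The new memories are
\begin{equation}\label{eq:round}
M^{r+1}_i=\{(\msg,j):(\msg,i)\in\local_{r,j}(M^r_j)\}.
\end{equation}
A machine retains data by sending it to itself. In each round, each machine sends at most $s$ words and receives at most $s$ words. The $i$th output word is read from $M^{R+1}_{\lceil i/s\rceil}$.
\end{definition}

\section{Simulations between transformers and MPC}

We state the two simulations and outline their proofs. The complete proofs are in Appendices~\ref{app:main} and~\ref{app:converse}.

\subsection{Transformers simulate MPC protocols}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix constants $0<\gamma<\delta<1$. Let $\pi$ be a deterministic $R$-round $(\gamma,\delta)$-MPC protocol with $N$ input words and $n_{\mathrm{out}}\le N$ output words. There is a transformer $T\in\tran^N_{m,L,H}$ with
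\[
m=O(N^{2\delta}),\qquad L=R+1,\qquad H=2
\]
whose first $n_{\mathrm{out}}$ outputs equal $\pi(\inp)$ for every $\inp$.
\end{theorem}

The embedding dimension is sublinear for $\delta<1/2$, whereas the original bound is sublinear for $\delta<1/4$. Neither the dimension nor the precision depends on $R$. The transformer is correct under every valid implementation: it tolerates an additive error of $1$ in every coordinate of every head's output.

\paragraph{Theorem~\ref{thm:main} proof overview.}
Each machine $i$ is assigned a set of coordinates $C_i$. Its query is supported on $C_i$, and its key penalizes the coordinates outside the sets of its recipients. Its value is an encoding of its memory, written on $C_i$. The first head thus gives each machine the average of its senders' values. The second head clears the residual stream, so that the same coordinates serve in every round. The following lemma provides the sets and the encoding. We write $C_A=\bigcup_{j\in A}C_j$.

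\begin{lemma}\label{lem:code}
Let $k,\Delta$ be positive integers and $\Sigma$ a set, with $N\le\Delta^k$ and $|\Sigma|\le N^{k\Delta}$. For some $m\le16k^2\Delta^2$, there are sets $C_1,\dots,C_N\subseteq[m]$ and vectors $v(j,x)\in\mathbb{Z}^m$ of norm at most $80k\Delta^3N$, for $j\in[N]$ and $x\in\Sigma$, with the following properties. Here $A$ ranges over the subsets of $[N]$ with $1\le|A|\le\Delta$.
\begin{enumerate}
\item[(a)] $C_i\subseteq C_A$ if and only if $i\in A$.
\item[(b)] Distinct choices of $(A,(x_j)_{j\in A})$ have averages $\frac1{|A|}\sum_{j\in A}v(j,x_j)$ at distance at least $10$.
\end{enumerate}
\end{lemma}

\paragraph{Application: graph algorithms with two heads.}
The logarithmic-depth transformers for connected components and spanning forests in \citet{sht24} use their simulation theorem as a black box. Theorem~\ref{thm:main} shows that two heads per layer suffice for them.

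\subsection{MPC protocols simulate transformers}\label{sec:converse}

As in \citet{sht24}, a protocol \emph{computes} a transformer if it evaluates the transformer using a valid implementation of each head.

\begin{theorem}\label{thm:converse}
Fix constants $0<\delta<\delta'<1$. Every $T\in\tran^N_{m,L,H}$ with $mH=O(N^\delta)$, masked or not, is computed by a $(1+\delta',\delta')$-MPC protocol with $O(L/(\delta'-\delta))$ rounds, $O(N^2)$ machines, and local memory $O(N^{\delta'})$.
\end{theorem}

\paragraph{Theorem~\ref{thm:converse} proof overview.}
Following the original proof, we assign a machine to each pair of positions and aggregate along trees. We then subtract the largest score in each row, as is standard when evaluating softmax, and round each exponential once. All subsequent sums are exact, so one identity replaces the original induction on rounding errors.

\section{Conclusion and future work}

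One polynomial code suffices to implement a round of MPC in a layer of self-attention. Its length is quadratic in the local memory, while nearly linear dimension is possible with a constant number of layers per round \citep{sfh24}. We do not know whether nearly linear dimension can be achieved with depth $R+1$ and a constant number of heads.

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:code}}

\begin{proof}
Choose primes $t\in(2k\Delta,4k\Delta]$ and $P\in(tN,2tN]$. Represent the elements of $\F_t$ and $\F_P$ by the \emph{positive} integers in $[t]$ and $[P]$. Put $m=t^2$ and identify $[m]$ with the grid $[t]^2$.

Since $t^k\ge N$, we can give each $j\in[N]$ its own polynomial $f_j$ over $\F_t$ of degree less than $k$. Since $P^{k\Delta}\ge|\Sigma|$, we can give each $x\in\Sigma$ its own polynomial $g_x$ over $\F_P$ of degree less than $k\Delta$. Let $C_j$ be the graph of $f_j$, and write the values of $g_x$ along it:
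\[
C_j=\{(z,f_j(z)):z\in[t]\},
\qquad
v(j,x)_{(z,y)}=
\begin{cases}
10\Delta^2\,g_x(z)&\text{if }y=f_j(z),\\
0&\text{otherwise.}
\end{cases}
\]
The entries are integers between $0$ and $10\Delta^2P\le80k\Delta^3N$. Two distinct graphs share fewer than $k$ cells, so for every $i$ and $A$,
\begin{equation}\label{eq:private}
\bigl|C_i\setminus C_{A\setminus\{i\}}\bigr|\ \ge\ t-k\Delta\ >\ k\Delta .
\end{equation}
This proves (a).

For (b), we first recover $A$ and the $x_j$ from the average. Its support is $C_A$, which determines $A$ by (a). For $j\in A$, \eqref{eq:private} gives more than $k\Delta$ cells $(z,f_j(z))$ to which only $j$ contributes. At each of them the average equals $10\Delta^2g_{x_j}(z)/|A|$. These $z$ are distinct in $\F_P$, so the values determine $g_{x_j}$ and hence $x_j$.

Distinct choices therefore have distinct averages. Each entry of an average is $10\Delta^2$ times a fraction with denominator at most $\Delta$, and two distinct such fractions differ by at least $1/\Delta^2$.
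\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $\gamma<\delta$, we may assume $q\le N$,\footnote{This fails only for bounded $N$. For such $N$, take $s=N$ and let one machine do the whole computation, which affects only the constant in the bound on $m$.} and we add idle machines so that there are exactly $N$. We also add a round $0$, in which machine $j$ has memory $M^0_j=\{(\inp_j,j)\}$ and sends $\inp_j$ to machine $\lceil j/s\rceil$. Then \eqref{eq:round} and the bounds on communication hold for all $r=0,\dots,R$.

Let $\Sigma$ be the set of possible memories. A memory is described by listing its at most $s$ words, each with its source and an end-of-message bit. Hence $|\Sigma|\le(2^{p+1}N+1)^s=N^{O(s)}$. Lemma~\ref{lem:code} therefore applies with $\Delta=s+\lceil N^\delta\rceil$ and a constant $k$, and gives $m=O(N^{2\delta})$. Put
\[
B=80k\Delta^3N+2^p+5,\qquad \lambda=\lceil\ln(2BN)\rceil .
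\]

\paragraph{Averaging with one head.}
Suppose that each position $j$ has a value of norm at most $B$ and the key $\one_{C_{S_j}}-\one$, where $S_j\subseteq[N]$ satisfies $j\in S_j$ and $|S_j|\le\Delta$. The query $\lambda\one_{C_a}$ gives position $j$ the score
\[
\bigl\langle\lambda\one_{C_a},\ \one_{C_{S_j}}-\one\bigr\rangle=-\lambda\,|C_a\setminus C_{S_j}| .
\]
By Lemma~\ref{lem:code}(a), the score is $0$ on the nonempty set $A=\{j:a\in S_j\}$ and at most $-\lambda$ elsewhere. So the softmax weights are equal on $A$, and the total weight outside $A$ is at most $Ne^{-\lambda}$. The exact output is thus within $2BNe^{-\lambda}\le1$ of the average of the values over $A$. Allowing an implementation error of $1$, \emph{the head returns this average with error at most $2$.}

\paragraph{Simulating one round.}
We construct layer $r+1$ for $r=0,\dots,R$ in turn. The induction hypothesis is that, for every $i$,
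\begin{equation}\label{eq:inv}
\|X^r_i\|\le B,\quad\text{and $M^r_i$ is a fixed function of $X^r_i$,}
\end{equation}
where ``fixed'' means independent of the input and of the implementation errors. This holds for $r=0$.

Let $S_i$ consist of $i$ and the destinations in $\local_{r,i}(M^r_i)$, so that $|S_i|\le s+1\le\Delta$. Position $i$ will collect the messages for machine $a(i)$, where $a(i)=i$ if $r<R$, and $a(i)=\lceil i/s\rceil$ if $r=R$. Its embeddings are as follows, with the floor taken entrywise:
\[
\begin{array}{lccc}
\toprule
&\text{query}&\text{key}&\text{value}\\
\midrule
\text{head 1}&\lambda\one_{C_{a(i)}}&\one_{C_{S_i}}-\one&v(i,M^r_i)\\[3pt]
\text{head 2}&\lambda\one_{C_i}&\one_{C_i}-\one&-\lfloor X^r_i\rfloor\\
\bottomrule
\end{array}
\]
By \eqref{eq:inv}, these are functions of $X^r_i$; we set them to zero on arguments that cannot occur. Their entries are integers of magnitude at most $B=N^{O(1)}$, so $O(\log N)$ bits suffice.

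At position $i$, head 1 averages over $A=\{j:a(i)\in S_j\}$. This set consists of $a(i)$ and the machines that send to $a(i)$ in round $r$, so $1\le|A|\le s+1\le\Delta$. Head 2 averages over $\{i\}$. Adding both outputs to $X^r_i$ gives
\[
\Bigl\|X^{r+1}_i-\frac1{|A|}\sum_{j\in A}v(j,M^r_j)\Bigr\|
\ \le\ \bigl\|X^r_i-\lfloor X^r_i\rfloor\bigr\|+2+2\ <\ 5 .
\]
In particular, $\|X^{r+1}_i\|\le B$. By Lemma~\ref{lem:code}(b), only one choice of a set and its memories has an average this close to $X^{r+1}_i$. So $X^{r+1}_i$ determines $A$ and $(M^r_j)_{j\in A}$. Since $A$ contains every machine that sends to $a(i)$, these determine $M^{r+1}_{a(i)}$ through \eqref{eq:round}.

For $r<R$, this proves \eqref{eq:inv} for $r+1$. For $r=R$, it shows that $M^{R+1}_{\lceil i/s\rceil}$ is a fixed function of $X^{R+1}_i$. For $i\le n_{\mathrm{out}}$, let $\psi_i$ recover this memory and read the $i$th output word from it.
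\end{proof}

\begin{remark}
The assumption $\gamma<\delta$ served only to give each machine a position. For any constant $\gamma>0$, append blank tokens to reach $N'=\max(N,q)=N^{O(1)}$ positions, and let the new positions start round $0$ with empty memory and send nothing. The same proof, with Lemma~\ref{lem:code}, $B$, and $\lambda$ taken for $N'$ positions, gives the same bounds on $m$, $L$, and $H$. It applies to a randomized protocol once the random bits are fixed. This covers the extension in Theorem~B.3 of \citet{sht24}.
\end{remark}

\section{Proofs from Section~\ref{sec:converse}}\label{app:converse}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
Arrange $N^2$ machines in a grid, with words long enough to hold one entry of an embedding.\footnote{A constant start token, which \citet{sht24} allow, adds one row and one column.} Put $b=\lceil N^{\delta'-\delta}\rceil$ and $d=\lceil1/(\delta'-\delta)\rceil$, so that $b^d\ge N$. Span each row and each column by a $b$-ary tree of depth at most $d$, rooted at its diagonal machine. In $d$ rounds, every row (or every column) can broadcast a vector of $O(mH)$ words from its root, or collect at its root the entrywise sum or maximum of such vectors. This takes local memory $s=O(bmH)=O(N^{\delta'})$, and we set $s=\Theta(N^{\delta'})$.

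The first round sends input $i$ to machine $(i,i)$. Suppose that each $(i,i)$ holds $X^{\ell-1}_i$. It broadcasts this vector along its row and its column. Machine $(i,j)$ can then compute exactly, for each head, the score $\alpha_{ij}$ (or $-\infty$ if masked) and the value $u_j=V_j(X^{\ell-1}_j)$. The following steps are performed for all heads together.
\begin{enumerate}
\item Row $i$ computes and broadcasts $\mu_i=\max_j\alpha_{ij}$.
\item Machine $(i,j)$ rounds $w_{ij}=e^{\alpha_{ij}-\mu_i}\in[0,1]$ down to a multiple $\hat w_{ij}$ of $\eta=1/(2NU^2)$.
\item Row $i$ computes $\sum_j\hat w_{ij}u_j$ and $\sum_j\hat w_{ij}$. This is exact, since all partial sums have $O(\log N)$ bits per entry.
\end{enumerate}
Let $\hat y_i$ be the ratio of these two sums and $y_i$ the exact output of the head. We have $\sum_jw_{ij}(u_j-y_i)=0$ and $\|u_j-y_i\|\le2U$. Also $\sum_j\hat w_{ij}\ge1$, because the largest weight is $1$ and is unchanged by rounding. Therefore
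\[
\|\hat y_i-y_i\|
=\frac{\bigl\|\sum_j(\hat w_{ij}-w_{ij})(u_j-y_i)\bigr\|}{\sum_j\hat w_{ij}}
\le 2NU\eta=\frac1U .
\]
Rounding $\hat y_i$ to multiples of $1/U$ thus gives a valid implementation. Machine $(i,i)$ adds the $H$ results to $X^{\ell-1}_i$ and obtains $X^\ell_i$.

After layer $L$, machine $(i,i)$ sends $\psi_i(X^L_i)$ to output machine $\lceil i/s\rceil$. Each layer uses five tree operations, so the protocol has at most $5dL+2=O(L/(\delta'-\delta))$ rounds. Since $N^2=N^{1+(1+\delta')-\delta'}$, it is a $(1+\delta',\delta')$-MPC protocol.
\end{proof}

\end{document}
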